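# On Maximal Functions And The Weak Law Of Large Numbers For Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Simultaneous Uniform Ergodicity, Yang proved the weak law of large numbers (WLLN) for unbounded functionals when adaptation is summable, or when it is diminishing and the proposal densities are uniformly bounded. We study how far these conditions can be relaxed. Summability cannot be replaced by any non-summable monotone rate, even for a Gibbs sampler with adaptive axes and a bivariate normal target. The bound on the densities can be replaced by a maximal inequality.

We then consider random walk Metropolis with short steps on a convex body, with target density bounded above and below. If the maximal operator of the proposals is $L^p$-improving, its critical exponent is exactly the critical moment for the WLLN. For proposals uniform on a sphere in $\mathbb R^d$, whose radius stays in a fixed interval and changes at time $n$ with probability $O(n^{-\alpha})$, we determine for which $r\ge1$ the WLLN is guaranteed on $L^r$, including all endpoints. The threshold is $d/(d-1)-\alpha$ for $d\ge3$, and $\min\{2-\alpha,\ 5/2-2\alpha\}$ for $d=2$.

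## 1 Introduction

Adaptive Markov chain Monte Carlo (MCMC) tunes its transition kernel while it runs. Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be a jointly measurable family of Markov kernels on $\mathcal X$ with common stationary distribution $\pi$, where $\mathcal X$ and $\mathcal Y$ are standard Borel spaces. An *adaptive algorithm* is a process $(X_n,\Gamma_n)$, with arbitrary fixed starting values, such that

$$P[X_{n+1}\in A\mid\mathcal G_n]=P_{\Gamma_n}(X_n,A),\qquad \mathcal G_n=\sigma(X_0,\dots,X_n,\Gamma_0,\dots,\Gamma_n).$$

For measurable $g:\mathcal X\to\mathbb R$ write $\bar g_n=n^{-1}\sum_{i=1}^ng(X_i)$. The WLLN holds for $g$ if $\bar g_n\to\pi(g)$ in probability. We measure the rate of adaptation by

$$\sigma_n=P(\Gamma_n\ne\Gamma_{n-1}).$$

Two conditions are standard.

(a) [Simultaneous Uniform Ergodicity] $\sup_{x,\gamma}\|P_\gamma^n(x,\cdot)-\pi\|\to0$.

(b) [Diminishing Adaptation] $D_n=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|\to0$ in probability.

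Clearly $\sigma_n\to0$ implies (b). Roberts and Rosenthal [15] (2007) proved the following.

**Theorem 1.1.** *Under (a) and (b), the law of $X_n$ converges to $\pi$ in total variation, and the WLLN holds for every bounded measurable $g$.*

Yang [22] showed that the WLLN can fail for unbounded $g$, using kernels that are altered at a single point. Yang also gave two positive results under (a). The WLLN holds on $L^1(\pi)$ if $\sum D_n<\infty$. For Metropolis–Hastings algorithms satisfying (b), it holds on $L^1(\pi)\cap L^1(\lambda)$ if the proposals have uniformly bounded densities with respect to a finite measure $\lambda$.

Other laws of large numbers for unbounded $g$ assume that $g$ is dominated by a power of a drift function. See Andrieu and Moulines [2] (2006), Atchadé and Fort [3] (2010), Saksman and Vihola [17] (2010), Fort et al. [8] (2011) and, for rare adaptation, Chimisov et al. [6] (2018). Brown and Rosenthal [5] (2025) treat Lipschitz $g$, and Laitinen and Vihola [10] (2024) survey the theory. All of these conditions are sufficient ones, and they leave three questions open.

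**Question 1.** Can summable adaptation be weakened if the kernels are those of a standard sampler?

**Question 2.** If the proposals have unbounded densities, or no densities, how many moments of $g$ does the WLLN require?

**Question 3.** How does this number depend on the rate of adaptation?

Section 2 answers Question 1 in the negative. Section 3 proves a WLLN on general state spaces from a maximal inequality. Section 4 proves matching lower bounds on convex bodies. These answer Question 2 for a class of random walk proposals, and Question 3 for spherical proposals.

As in [22], the adaptation rules in our counterexamples are adversarial. They show what the hypotheses can guarantee, and make no claim about a particular practical rule. Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 2 A Counterexample

Let $\mathcal X=\mathbb R^2$, let $\pi=N(0,I_2)$, and let $\mathcal Y$ be the set of orthonormal bases. The kernel $P_\gamma$ is the random scan Gibbs sampler in the basis $\gamma$: it picks one of the two coordinates at random and replaces it by a fresh $N(0,1)$ variable. Since $P_\gamma^2(x,\cdot)\ge\frac12\pi$, condition (a) holds.

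**Theorem 2.1.** *Let $1\ge\varepsilon_n\downarrow0$ with $\sum\varepsilon_n=\infty$. For the above kernels there are an adaptation rule with $\sigma_n\le\varepsilon_n$ and a Borel function $g:\mathbb R^2\to[0,\infty)$ such that $g=0$ almost everywhere, but $\bar g_n\to\infty$ almost surely from every $X_0$.*

If instead $\sum\sigma_n<\infty$, then $\sum D_n<\infty$ almost surely and Yang's theorem applies. So summability is the exact condition for this sampler.

### 2.1 An Adaptive Scheme

All our lower bounds use the following scheme. Its coin is the regeneration device of Mykland et al. [13] (1995).

**Lemma 2.1.** *For any family of kernels, suppose that $P_{\gamma_0}^m(x,\cdot)\ge\varphi$ for all $x$, where $m\ge1$ and $\varphi$ is a measure. Put $t_j=(m+1)j$. Given measurable $a_j:\mathcal X\to[0,1]$ and $s_j:\mathcal X\to\mathcal Y$ for $j\ge1$, there is an adaptation rule with $\Gamma_0=\gamma_0$ such that:*

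*(i) $\sigma_n\le\varphi(a_j)$ if $n\in\{t_j-1,t_j\}$, and $\sigma_n=0$ for all other $n$;*

*(ii) $P[X_{t_j}\in\cdot\mid\mathcal G_{t_{j-1}}]\ge\int a_j(x)P_{s_j(x)}(x,\cdot)\,\varphi(dx)$.*

*Proof.* Let $h(x,\cdot)\in[0,1]$ be a jointly measurable density of $\varphi$ with respect to $P_{\gamma_0}^m(x,\cdot)$. From time $t_{j-1}$ take $m$ steps with $\gamma_0$, reaching $y=X_{t_j-1}$. For the next step use $s_j(y)$ with probability $h(X_{t_{j-1}},y)a_j(y)$, and use $\gamma_0$ otherwise. Given $\mathcal G_{t_{j-1}}$, the probability that the coin succeeds and $y\in A$ is $\int_Aa_j\,d\varphi$. Both claims follow. □

### 2.2 The Answer To Question 1

We use a theorem of Nikodym [14] (1927); see also [7, Chapter 7]. It gives a Borel null set $Z\subset(0,1)^2$ such that almost every $x\in(0,1)^2$ lies on a line whose intersection with the square is contained in $Z\cup\{x\}$.

*Proof of Theorem 2.1.* The set $\{(x,\gamma):P_\gamma(x,Z)>0\}$ is Borel, and its projection contains almost all of the square. Apply the Jankov–von Neumann selection theorem and modify the selector on a null set. This gives a Borel map $s$ with $P_{s(x)}(x,Z)>0$ for almost every $x$ in the square.

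The measure $\nu=\frac12\int P_{s(x)}(x,\cdot)\,\pi(dx)$ has no atoms, and $\nu(Z)>0$. So $Z$ contains disjoint Borel sets $Z_1,Z_2,\dots$ with $\nu(Z_k)>0$.

Apply Lemma 2.1 with $m=2$, $\varphi=\pi/2$, $s_j=s$ and $a_j\equiv\varepsilon_{3j}$. Then $\sigma_n\le\varepsilon_n$. By monotonicity $\sum_j\varepsilon_{3j}=\infty$, so we can choose $j_1<j_2<\cdots$ with $\nu(Z_k)\sum_{j\le j_k}\varepsilon_{3j}\ge k$. By (ii), the chain misses $Z_k$ at all times $1,\dots,3j_k$ with probability at most $e^{-k}$. Almost surely this happens for only finitely many $k$.

Let $g=3kj_{k+1}$ on $Z_k$ and $g=0$ elsewhere. Then almost surely, for all large $k$, we have $\bar g_n\ge k$ whenever $3j_k\le n\le3j_{k+1}$. □

## 3 The WLLN Under A Maximal Inequality

Let $\lambda$ be a non-atomic probability measure on $\mathcal X$, and let $\pi(dx)=w(x)\lambda(dx)$. Let $P_\gamma$ be a Metropolis–Hastings kernel with proposal $Q_\gamma$. We restrict $Q_\gamma$ to $\mathcal X$, so it may have mass less than one. Its only property that we need here is

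$$P_\gamma(x,A\setminus\{x\})\le Q_\gamma(x,A).$$

The *maximal operator* of the proposals is

$$Mf(x)=\sup_{\gamma\in\mathcal Y}\int f(y)\,Q_\gamma(x,dy),\qquad f\ge0.$$

For Borel $f$, the function $Mf$ is universally measurable. For $1\le p\le q<\infty$, we say that $M$ is *of type $(p,q)$* if it satisfies the restricted weak type inequality

$$u\,\lambda(M1_A>u)^{1/q}\le C_0\,\lambda(A)^{1/p}\qquad\text{for all Borel }A\text{ and all }u>0.\tag{3.1}$$

We call $M$ *improving* if it is of type $(p,q)$ for some $p<q$.

**Theorem 3.1.** *Suppose that (a) holds and that $M$ is of type $(p,q)$ with $p<q$. Let $g\in L^1(\pi)$.*

*(i) Under (b), the WLLN holds if $\int_0^\infty\lambda(|g|>u)^{1/p}du<\infty$. In particular it holds if $g\in L^r(\lambda)$ for some $r>p$.*

*(ii) Suppose that for some $k$ we have $Q_\gamma^k(x,\cdot)\le C\lambda$ for all $x$ and $\gamma$. If $\sigma_n=O(n^{-\alpha})$ with $0<\alpha\le1$, then the WLLN holds for $g\in L^r(\lambda)$, where*

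$$r=\max\{1,\ p(1-\alpha+\alpha/q)\}.$$

**Remark:** Uniformly bounded proposal densities give $M1_A\le C\lambda(A)$, and hence type $(1,2)$. In that case (i) is the conclusion of Yang's Theorem 4.1. Yang's proof bounds the density of $X_n$ away from the starting point. No such bound is available here, because the adaptation can concentrate mass at every step.

The proof has three steps.

**Step 1:** Show that $k$ successive moves made with one parameter produce a bounded density.

**Step 2:** Control the remaining mass by a recursion, which is stable because $p<q$.

**Step 3:** Truncate $g$.

### 3.1 Some Technical Results

Choose $n_0$ with $\|P_\gamma^{n_0}(x,\cdot)-\pi\|\le\frac12$ for all $x$ and $\gamma$. Since $\pi$ has no atoms, we get, as in [22, Lemma 4.8],

$$P_\gamma(x,\{x\})\le\eta:=2^{-1/n_0}<1.$$

Put $\rho=(1+\eta)/2$. We call step $i$ a *move* if $X_{i+1}\ne X_i$.

**Lemma 3.1.** *Under the conditions of Theorem 3.1(ii), there are events $W_n\in\mathcal G_n$ and a constant $L_0$ such that $P(W_n)=O(n^{-\alpha})$ and*

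$$P(X_{n+1}\in A,\ X_{n+1}\ne X_n,\ W_n^c)\le L_0\lambda(A).\tag{3.2}$$

*Proof.* We may increase $k$, so assume $k\ge2$. Let $W_n^c$ be the event that, for some $0\le s\le n$, we have $\Gamma_s=\dots=\Gamma_n$ and exactly $k-1$ of the steps $s,\dots,n-1$ are moves.

Fix $s$, put $\ell=n+1-s$, and specify $k$ of the steps $s,\dots,n$. Consider the event that $\Gamma_s=\dots=\Gamma_n$, that exactly the specified steps are moves, and that $X_{n+1}\in A$. Conditioning backwards one step at a time, its probability given $\mathcal G_s$ is at most $\eta^{\ell-k}Q_{\Gamma_s}^k(X_s,A)$. Summing gives (3.2) with

$$L_0=C\sum_{\ell\ge k}\binom\ell k\eta^{\ell-k}<\infty.$$

On $W_n$, let $s$ be the last time in $[1,n]$ with $\Gamma_s\ne\Gamma_{s-1}$, or $s=0$ if there is none. Then fewer than $k-1$ of the steps $s,\dots,n-1$ are moves. For fixed $s$, the probability of so few moves given $\mathcal G_s$ is at most

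$$\sum_{i<k-1}\binom{n-s}i\eta^{n-s-i}\le C\rho^{n-s}.$$

Therefore $P(W_n)\le C\rho^n+C\sum_{s=1}^n\sigma_s\rho^{n-s}=O(n^{-\alpha})$. □

In case (i) we set $\alpha=0$ and $L_0=0$, and let $W_n$ be the whole sample space. The conclusions of Lemma 3.1 then hold trivially. In both cases put $\kappa=\alpha(1-1/q)$.

**Lemma 3.2.** *For each $\epsilon>0$ there are $N$, $C$ and a $\mathcal G_N$-measurable $\psi\in[0,1]$ with $E\psi\ge1-\epsilon$, such that for all $n\ge N$ and all $A$,*

$$E[\psi;X_n\in A]\le C\lambda(A)+Cn^{-\kappa}\lambda(A)^{1/p}.$$

*Proof.* By Theorem 1.1, there is $N\ge1$ such that the law $\xi$ of $X_N$ is within $\epsilon/2$ of $\pi$. Choose $H$ with $\int(w-H)_+d\lambda\le\epsilon/2$. The measure $\xi\wedge H\lambda$ then has mass at least $1-\epsilon$. Let $\psi$ be its density with respect to $\xi$, evaluated at $X_N$.

Write $\nu_n(A)=E[\psi;X_n\in A]$ and $L=L_0/(1-\eta)$. Let $U_n\ge0$ be the least constant such that

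$$\nu_n(A)\le L\lambda(A)+U_n\lambda(A)^{1/p}\qquad\text{for all }A.$$

Since $\nu_N\le H\lambda$, we have $U_N\le H$. Suppose that $n\ge N$ and $U_n<\infty$. Separating non-moves, moves on $W_n^c$ and moves on $W_n$ gives

$$\nu_{n+1}(A)\le\eta\,\nu_n(A)+L_0\lambda(A)+E[\psi\,M1_A(X_n);W_n].$$

If $\lambda(A)=0$, the last term vanishes by (3.1). Otherwise, write it as an integral over the level sets $\{M1_A>u\}$ and substitute $u=C_0\lambda(A)^{1/p}v$. By (3.1), the level set has $\lambda$-measure at most $v^{-q}$. With $\delta_n=Cn^{-\alpha}\ge P(W_n)$, the last term is therefore at most

$$C_0\lambda(A)^{1/p}\int_0^\infty\min\{\delta_n,\ Lv^{-q}+U_nv^{-q/p}\}\,dv.$$

For $t>1$ we have $\int_0^\infty\min\{\delta,bv^{-t}\}dv=\frac t{t-1}b^{1/t}\delta^{1-1/t}$. Apply this with $t=q$ and $t=q/p$, and use $\eta L+L_0=L$. We obtain

$$U_{n+1}\le\eta U_n+C\delta_n^{1-1/q}+CU_n^{p/q}\delta_n^{1-p/q}.$$

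By Young's inequality, the last term is at most $\frac{1-\eta}2U_n+C\delta_n$. Hence $U_{n+1}\le\rho U_n+Cn^{-\kappa}$, which gives $U_n=O(n^{-\kappa})$. □

### 3.2 The Proof Of Theorem 3.1

*Proof.* Fix $\epsilon>0$ and take $N$ and $\psi$ from Lemma 3.2. Put $\Lambda(u)=\lambda(|g|>u)$ and

$$R_{n,K}=\frac1n\sum_{i=N}^n(|g(X_i)|-K)_+.$$

By Theorem 1.1, the WLLN holds for $g$ clipped to $[-K,K]$. The $\pi$-mean of the clipped function tends to $\pi(g)$ as $K\to\infty$. The terms with $i<N$ are negligible, and $E(1-\psi)\le\epsilon$. So it suffices to show that, for every $t>0$,

$$\lim_{K\to\infty}\limsup_{n\to\infty}E[\psi;R_{n,K}>t]=0.\tag{3.3}$$

In case (i), Lemma 3.2 gives $E[\psi R_{n,K}]\le C\int_K^\infty\Lambda(u)^{1/p}du$, and (3.3) follows.

In case (ii), we have $0<\kappa<1$ and $r=\max\{1,p(1-\kappa)\}$. Hence $\Lambda$ is integrable, $\Lambda(u)=o(u^{-1})$, and $\Lambda(u)^{1/p}=o(u^{\kappa-1})$. By Lemma 3.2,

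$$E\Big[\psi;\max_{N\le i\le n}|g(X_i)|>n\Big]\le Cn\Lambda(n)+Cn^{1-\kappa}\Lambda(n)^{1/p}\to0,$$

and

$$E\Big[\psi R_{n,K};\max_{N\le i\le n}|g(X_i)|\le n\Big]\le C\int_K^\infty\Lambda(u)\,du+Cn^{-\kappa}\int_0^n\Lambda(u)^{1/p}du.$$

The last term tends to $0$ as $n\to\infty$, so Markov's inequality gives (3.3). □

## 4 The Critical Moment For Adaptive Random Walk Metropolis

Let $B(t)$ be the closed ball of radius $t$ about the origin in $\mathbb R^d$. Throughout this section we assume the following.

- $\mathcal X$ is compact and convex and contains $B(1)$, and $\lambda$ is Lebesgue measure normalised so that $\lambda(\mathcal X)=1$.
- The density $w$ is bounded above and away from zero, so $L^r(\pi)=L^r(\lambda)$.
- $Q_\gamma(x,A)=\mu_\gamma(A-x)$ for symmetric probability measures $\mu_\gamma$, and proposals outside $\mathcal X$ are rejected.

In particular, $P_\gamma(x,A)\ge c\,Q_\gamma(x,A)$ for $A\subset\mathcal X$. Define

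$$p_*=\inf\{p\ge1:M\text{ is of type }(p,p)\},\qquad\inf\emptyset=\infty.$$

**Theorem 4.1.** *Suppose that (a) holds and that every $\mu_\gamma$ is supported in $B(1/2)$.*

*(i) If $1\le r<p_*$, the WLLN fails for some $g\in L^r(\pi)$ and some algorithm with $\sigma_n\to0$.*

*(ii) If $r>p_*$ and $M$ is improving, the WLLN holds for every $g\in L^r(\pi)$ and every algorithm satisfying (b).*

By Hölder's inequality, $M$ is improving whenever the proposal densities are uniformly bounded in $L^t$ for some $t>1$.

It is also improving for the *spherical family*, in which $d\ge2$, $\mathcal Y=[\frac14,\frac12]$, and $\mu_\gamma$ is uniform on the sphere of radius $\gamma$. Spherical proposals arise naturally: every isotropic proposal is a mixture of them, and the expected squared jump distance is linear in the proposal.

For $0<\alpha\le1$, let $\mathcal A_\alpha$ be the class of algorithms with $\sigma_n=O(n^{-\alpha})$. Let $\mathcal A_0$ be the class satisfying (b).

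**Theorem 4.2.** *The spherical family satisfies (a). Let $0\le\alpha\le1$ and $1\le r<\infty$. The WLLN holds for every algorithm in $\mathcal A_\alpha$ and every $g\in L^r(\pi)$ if and only if $r$ satisfies the condition below.*

| Dimension | Rate | Condition |
|---|---|---|
| $d\ge2$ | $\alpha=0$ | $r>\frac d{d-1}$ |
| $d\ge3$ | $0<\alpha\le1$ | $r\ge\frac d{d-1}-\alpha$ |
| $d=2$ | $0<\alpha<\frac12$ | $r>2-\alpha$ |
| $d=2$ | $\frac12\le\alpha\le1$ | $r\ge\frac52-2\alpha$ |

**Remark:** Thus the WLLN is guaranteed on all of $L^1(\pi)$ exactly when $\alpha\ge1/(d-1)$ for $d\ge3$, and when $\alpha\ge3/4$ for $d=2$. These rates are far from summable. Distinct radii give $\|P_\gamma(0,\cdot)-P_{\gamma'}(0,\cdot)\|\ge c$, so for $\alpha>0$ the class $\mathcal A_\alpha$ is also described by $ED_n=O(n^{-\alpha})$.

### 4.1 Some Technical Results

**Lemma 4.1.** *Under (a), for any $\gamma_0$ there are $m$, $c$ and a set $S\subset B(1/2)$ with $\lambda(S)>0$ such that*

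$$P_{\gamma_0}^m(x,\cdot)\ge\varphi:=c\,\lambda(\cdot\cap S)\qquad\text{for all }x.\tag{4.1}$$

*Proof.* By uniform ergodicity [12, Theorem 16.0.2], there are $\ell$ and a nonzero measure $\xi$ with $P_{\gamma_0}^\ell(x,\cdot)\ge\xi$ for all $x$. Stationarity gives $\xi P_{\gamma_0}^i\le\pi$ for all $i\ge0$, so these measures have densities. They converge to $\xi(\mathcal X)\pi$, so one of them charges $B(1/2)$. Its density is bounded below on a subset $S$ of positive measure. □

**Lemma 4.2.** *Suppose that (4.1) holds for some $S\subset\mathcal X$. Let $g:\mathcal X\to[0,\infty)$ be measurable with*

$$\sup_s\int_SQ_{s(x)}g(x)\,\lambda(dx)=\infty,$$

*the supremum being over measurable $s:\mathcal X\to\mathcal Y$. Then for some algorithm with $\sigma_n\to0$, a subsequence of $\bar g_n$ tends to infinity in probability.*

*Proof.* Choose $s^{(k)}$ and $H_k<\infty$ with $\int P_{s^{(k)}(x)}(g\wedge H_k)(x)\,\varphi(dx)\ge k^2$. In Lemma 2.1 take $a_j\equiv1/k$ and $s_j=s^{(k)}$ for $j_{k-1}<j\le j_k$, where $j_0=0$.

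For these $j$, the bounded variables $(g\wedge H_k)(X_{t_j})$ have conditional means at least $k$. By Chebyshev's inequality for martingales, we can choose $j_k$ so large that their sum exceeds $kj_k/2$ with probability at least $1-1/k$. On that event $\bar g_{t_{j_k}}\ge k/(2m+2)$. □

**Lemma 4.3.** *For the spherical family, (4.1) holds with $S=B(1/2)$, uniformly in $\gamma_0$. Hence (a) holds. Moreover, $Q_\gamma^5(x,\cdot)\le C\lambda$ for all $x$ and $\gamma$.*

*Proof.* If $|x|>\frac12$, then by convexity $\mathcal X$ contains the ball of radius $\gamma/|x|$ about $x-\gamma x/|x|$. So with probability at least $c$, the proposal stays in $\mathcal X$ and reduces $|x|$ by at least $\frac18$. If $x\in S$, a step making an angle of at most $60^\circ$ with $-x$ stays in $S$, and from $x=0$ every step does. Hence $Q_\gamma^\ell(x,S)\ge c$ for a fixed $\ell$ and all $x$ and $\gamma$.

On $|z|<2\gamma$, the density of $\mu_\gamma*\mu_\gamma$ is proportional to $|z|^{-1}(4\gamma^2-|z|^2)^{(d-3)/2}$. It is bounded below on $|z|\le\frac14$, uniformly in $\gamma$. A single step from $S$ stays in $\mathcal X$. So for $x\in S$ we have $Q_\gamma^2(x,\cdot)\ge c\lambda$ on $\{y\in S:|y-x|\le\frac14\}$. Chaining eight such double steps gives $Q_\gamma^{16}(x,\cdot)\ge c\lambda(\cdot\cap S)$ for $x\in S$. This proves (4.1), and (a) follows by Doeblin's argument.

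Finally, $|\hat\mu_\gamma(\zeta)|\le C(1+|\zeta|)^{-(d-1)/2}$. The fifth power of this bound is integrable, so $\mu_\gamma^{*5}$ has a uniformly bounded density. □

**Lemma 4.4.** *Consider the spherical family, and let $0<\alpha<1$. Suppose that for all large $n$ there are Borel sets $E_n\subset B(1/2)$ and $A_n\subset\mathcal X$, and a measurable map $s^{(n)}:E_n\to\mathcal Y$, such that*

$$cn^{-\alpha}\le\lambda(E_n)\le Cn^{-\alpha},\qquad Q_{s^{(n)}(x)}(x,A_n)\ge cn^{\alpha-1}\ \text{ for }x\in E_n.$$

*Suppose also that $\sup_{y\in A_n}|y|\to0$ and $n^r\lambda(A_n)\to0$. Then the WLLN fails for some algorithm in $\mathcal A_\alpha$ and some $g\in L^r(\pi)$.*

*Proof.* Choose $n_{k+1}\ge2n_k$ with $\sum_k(kn_k)^r\lambda(A_{n_k})<\infty$. Put $g=\sup_kkn_k1_{A_{n_k}\setminus\{0\}}$. This function is finite everywhere and lies in $L^r$.

In Lemma 2.1 take $a_j=1_{E_{n_k}}$ and $s_j=s^{(n_k)}$ for $n_k<j\le2n_k$, and take $a_j=0$ for all other $j$. The algorithm is in $\mathcal A_\alpha$.

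The proposals have no atoms, so each of these $n_k$ trials lands in $A_{n_k}\setminus\{0\}$ with conditional probability at least $c/n_k$. With probability at least $1-e^{-c}$ one of them does, and then $\bar g_{2(m+1)n_k}\ge k/(2m+2)$. So $(\bar g_n)$ is not tight. □

### 4.2 The Answer To Question 2

*Proof of Theorem 4.1.* (ii) Let $M$ be of type $(p_0,p_0)$ with $p_0<r$, and of type $(p_1,q_1)$ with $p_1<q_1$. For $0<t<1$, a weighted geometric mean of the two inequalities (3.1) shows that $M$ is of type $(p,q)$, where

$$\frac1p=\frac{1-t}{p_0}+\frac t{p_1},\qquad\frac1q=\frac{1-t}{p_0}+\frac t{q_1}.\tag{4.2}$$

For small $t$ we have $p<q$ and $p<r$, so Theorem 3.1(i) applies.

(i) We use random translations, as in the maximal principle of Stein [20] (1961). Take $S$ from Lemma 4.1 and fix $k\ge1$. Since $M$ is not of type $(r,r)$, there are $A$ and $0<u\le1$ such that $E=\{M1_A>u\}$ satisfies

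$$u\,\lambda(E)^{1/r}>2\cdot4^k\lambda(A)^{1/r}.$$

Choose an open set $O\supset A$ in $\mathbb R^d$ such that this inequality still holds with $\lambda(O)$ in place of $\lambda(A)$.

Let $J=\lceil1/\lambda(E)\rceil\le2/\lambda(E)$, and let $z_1,\dots,z_J$ be independent and uniform on $\mathcal X-\mathcal X$. Each point of $S$ lies in $\bigcup_i(E+z_i)$ with probability at least $1-\exp(-1/\lambda(\mathcal X-\mathcal X))$. Fix translations for which the union covers at least this proportion of $S$. Put $O'=\bigcup_i(O+z_i)$. Then $\lambda(O')^{1/r}\le4^{-k}u$.

The sets $\{x:\mu_\gamma(O'-x)>u\}$, for $\gamma\in\mathcal Y$, are open and cover $\bigcup_i(E+z_i)$. So countably many of them cover it. Steps from $S$ stay in $\mathcal X$. Writing $A_k=O'\cap\mathcal X$ and $u_k=u$, we obtain a measurable, countably valued map $s^{(k)}$ with

$$\lambda(A_k)^{1/r}\le4^{-k}u_k,\qquad\int_SQ_{s^{(k)}(x)}(x,A_k)\,\lambda(dx)\ge cu_k,$$

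where $c$ does not depend on $k$.

The set $F=\limsup_kA_k$ is null. Let $g=\sum_k2^ku_k^{-1}1_{A_k\setminus F}$. Then $g$ is finite everywhere and $\|g\|_{L^r(\lambda)}\le1$. For each fixed $\gamma$, Fubini's theorem gives $Q_\gamma(x,F)=0$ for almost every $x$. Since $s^{(k)}$ is countably valued, it follows that $\int_SQ_{s^{(k)}(x)}g(x)\,\lambda(dx)\ge c2^k$. Lemma 4.2 completes the proof. □

### 4.3 The Answer To Question 3

We use two known results on the maximal average over spheres with radii in $[1,2]$.

- For $d=2$ it is bounded on $L^p$ for every $p>2$ (Bourgain [4] (1986)).
- It is of restricted weak type $(\frac d{d-1},d)$ for $d\ge3$, and $(\frac52,5)$ for $d=2$ (Lee [11] (2003); see also [1, Section 1]).

These estimates pass from continuous functions to indicators of open sets by monotone convergence, and then to Borel sets by outer regularity. After scaling they give (3.1).

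The test sets in Cases 2 and 3 below are of the kind used for necessary conditions in [18] and [1]. The use of a Besicovitch set against circular means in Case 4 is an idea of Seeger et al. [19] (2003).

*Proof of Theorem 4.2.* **Sufficiency.** Lemma 4.3 allows us to apply Theorem 3.1. For $d\ge3$, the pair $(\frac d{d-1},d)$ gives $p(1-\alpha+\alpha/q)=\frac d{d-1}-\alpha$. For $d=2$, the pair $(\frac52,5)$ gives $\frac52-2\alpha$. Also for $d=2$, (4.2) gives pairs $p<q$ arbitrarily close to $(2,2)$, and these cover every $r>2-\alpha$. We use part (i) of Theorem 3.1 when $\alpha=0$, and part (ii) otherwise.

**Necessity.** The spaces $L^r$ are nested and $r\ge1$, so four cases suffice.

*Case 1: $\alpha=0$ and $r=d/(d-1)$.* Take the function of Stein [21] (1976),

$$g(y)=\frac{|y|^{1-d}}{\log(e/|y|)}\,1_{\{0<|y|\le1\}},$$

which lies in $L^r$. For $\frac14\le|x|\le\frac12$, let $s(x)=|x|$. The proposal sphere then passes through the origin. For $i\ge2$ it gives mass at least $c2^{-i(d-1)}$ to $\{2^{-i-1}<|y|\le2^{-i}\}$. Hence $Q_{s(x)}g(x)\ge c\sum_{i\ge2}1/i=\infty$, and Lemma 4.2 applies.

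In the other cases we verify the conditions of Lemma 4.4. Let $n$ be large and put

$$\theta=n^{-(1-\alpha)/(d-1)},\qquad\omega=n^{-\alpha/(d-1)}.$$

*Case 2: $d\ge3$, $0<\alpha<1/(d-1)$ and $r<\frac d{d-1}-\alpha$.* Here $\theta\le\omega$. Write $x=(x',x_d)$ and take

$$E_n=\{|x'|\le\omega,\ \tfrac13\le x_d\le\tfrac25\},\qquad s^{(n)}(x)=|x|.$$

The proposal sphere has equation $2x\cdot y=|y|^2$. Its cap $\{|y|\le\theta\}$ has mass at least $c\theta^{d-1}=cn^{\alpha-1}$. On this cap, $2x_d|y_d|\le\theta^2+2\omega\theta$. So the cap lies in

$$A_n=\{|y|\le\theta,\ |y_d|\le5\omega\theta\},$$

and $\lambda(A_n)\le C\theta^d\omega=Cn^{-(d/(d-1)-\alpha)}=o(n^{-r})$.

*Case 3: $d=2$, $\frac12\le\alpha<\frac34$ and $r<\frac52-2\alpha$.* Put $\delta=n^{\alpha-3/2}$, so that $\delta\le\theta^2$. With $z=(0,\frac13)$, take

$$E_n=\Big\{z+h:|h_1|\le\frac\delta\theta,\ |h_2|\le\frac\delta{100\theta^2}\Big\},\qquad s^{(n)}(x)=|x|.$$

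The area of $E_n$ is a constant multiple of $\delta^2/\theta^3=n^{-\alpha}$. The arc $\{|y|\le\theta\}$ of the proposal circle has mass at least $c\theta$. On this arc, the equation $2x\cdot y=|y|^2$ gives $|y_2|\le C\theta^2$, and hence

$$\big||y-z|^2-|z|^2\big|=2|h\cdot y|\le C\delta.$$

So the arc lies in $A_n=\{|y|\le\theta,\ \big||y-z|-\frac13\big|\le C\delta\}$, and $\lambda(A_n)\le C\theta\delta=Cn^{2\alpha-5/2}=o(n^{-r})$.

*Case 4: $d=2$, $0<\alpha<\frac12$ and $r=2-\alpha$.* Now $\theta/\omega\to0$. Besicovitch's construction [7, Chapter 7] gives a compact null set $K\subset\mathbb R^2$ that contains a segment $\{(t,b+vt):0\le t\le1\}$ of every slope $v\in[0,1]$. Let $b(v)$ be the least such $b$. By compactness, this function is bounded and lower semicontinuous. Take

$$E_n=\{(-v\omega\tau,\tau):0\le v\le1,\ \tfrac13\le\tau\le\tfrac25\},$$

whose area is a constant multiple of $\omega=n^{-\alpha}$.

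For $x=(-v\omega\tau,\tau)$, let $s^{(n)}(x)$ be the distance from $x$ to $(0,\theta\omega b(v))$. Near that point, the proposal circle is the graph of a function $f$ with

$$f(0)=\theta\omega b(v),\qquad f'(0)=\frac{v\omega\tau}{\tau-\theta\omega b(v)}=v\omega+O(\theta\omega^2),\qquad|f''|\le C.$$

Therefore, uniformly in $x\in E_n$ and $t\in[0,1]$,

$$f(\theta t)=\theta\omega\big(b(v)+vt+O(\theta/\omega)\big).$$

This arc has mass at least $c\theta$, and it lies in

$$A_n=\{(\theta t,\theta\omega u):\operatorname{dist}((t,u),K)\le C\theta/\omega\}.$$

Since $K$ is compact and null, $\lambda(A_n)=o(\theta^2\omega)=o(n^{-(2-\alpha)})$. □

### 4.4 A Corollary

The weak law in Theorem 3.1(ii) cannot be improved to a strong law.

**Corollary 4.5.** *Consider the spherical family with $d\ge3$, $0<\alpha<1/(d-1)$ and $r=\frac d{d-1}-\alpha$. There are an algorithm in $\mathcal A_\alpha$ and a function $g\in L^r(\pi)$ such that $\bar g_n\to\pi(g)$ in probability, but $\limsup\bar g_n=\infty$ almost surely.*

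*Proof.* For large $k$, repeat Case 2 with $n=n_k=2^k$ and the smaller value $\theta=(n^{\alpha-1}/k)^{1/(d-1)}$. Then $\lambda(A_{n_k})\le Cn_k^{-r}k^{-d/(d-1)}$. So $g=\sup_kn_k(\log k)1_{A_{n_k}\setminus\{0\}}$ is finite and lies in $L^r$.

Use the scheme from the proof of Lemma 4.4. Given the past, stage $k$ hits $A_{n_k}\setminus\{0\}$ with probability at least $c/k$. By the conditional Borel–Cantelli lemma, infinitely many stages do so. Each such stage ends with an average of at least $c\log k$. Convergence in probability follows from Theorem 4.2. □

### 4.5 An Application

Yang's application to the Adaptive Metropolis algorithm [9] uses a lower bound on the proposal covariance. A common variant [16] replaces this bound by a fixed mixture component. The variant retains (a), but we show that (a) and (b) then guarantee the WLLN under no moment condition.

**Corollary 4.6.** *Let $d\ge2$ and $0<\beta<1$, and let $\mu_\gamma=(1-\beta)N(0,\gamma)+\beta N(0,I_d)$, where $\gamma$ ranges over the positive definite matrices. Then (a) holds. For every increasing $\Phi:[0,\infty)\to[0,\infty)$, there are an integrable $g\ge0$ with $\pi(\Phi(g))<\infty$ and an algorithm with $\sigma_n\to0$ for which the WLLN fails.*

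*Proof.* The fixed component gives $P_\gamma(x,\cdot)\ge c\lambda$. So (a) holds, and (4.1) holds with $S=\mathcal X$.

Take $Z$ from Section 2.2, and scale $Z\times(0,1)^{d-2}$ into an open cube $V\subset\mathcal X$. Call the resulting null set $Z'$, and let $V'$ be the concentric cube of half the side length. For almost every $x\in V'$ there is a unit vector $e$ with $x+te\in Z'$ for all $0<|t|<c$.

Choose decreasing open sets $O_k$ with $Z'\subset O_k\subset V$ and $\lambda(O_k)\le2^{-k}/(1+\Phi(k))$. Let $g=\sum_k1_{O_k}$ off the null set $\bigcap_kO_k$, and $g=0$ on it. Then $g$ and $\Phi(g)$ are integrable.

Let $\gamma\to ee^{\mathsf T}$ through a fixed countable dense subset of $\mathcal Y$. The portmanteau theorem gives $\liminf Q_\gamma(x,O_k)\ge c$, with $c$ independent of $k$ and $x$. The proposals have densities, and $g\ge k$ almost everywhere on $O_k$. So there is a measurable, countably valued $s^{(k)}$ with $Q_{s^{(k)}(x)}g(x)\ge ck$ for almost every $x\in V'$. Lemma 4.2 applies. □
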